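# A curse of dimensionality for black-box simulation methods for generalized backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of simulated paths needed to compute the initial value of a backward stochastic differential equation whose data depend on a Lipschitz, possibly degenerate, jump-diffusion in $\mathbb R^d$. The forward process is accessible only through a simulator, which can be restarted at any time and state and uses fresh randomness at each call. Suppose that $d\ge5$ and that the Lévy measure is atomless, with a mass outside the ball of radius $r$ that grows at least like a power of $1/r$. For the driver $|z|$ and a linear terminal condition, we prove that every algorithm needs $\varepsilon^{-d/2+o(1)}$ paths in the worst case to reach accuracy $\varepsilon$. The same bound holds for a pricing problem with differential interest rates. Conversely, $\varepsilon^{-d-O(\sqrt d)}$ paths suffice for any Lipschitz driver and terminal condition. In this setting, the linear growth in $d$ of the complexity exponent, familiar from empirical regression methods, is therefore unavoidable.

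*Keywords:* backward stochastic differential equations; complexity; empirical regressions; jump-diffusions; lower bounds

## 1. Introduction

Let $W$ be a real Brownian motion and let $X$ be a jump-diffusion in $\mathbb R^d$, driven by $W$ and by an independent Poisson measure. We are interested in the generalized backward stochastic differential equation (GBSDE)

$$-\mathrm dY_t=f(t,X_t,Y_t,Z_t)\,\mathrm dt-Z_t\,\mathrm dW_t-\mathrm dL_t,\qquad Y_1=\phi(X_1),\tag{1}$$

where $L$ is a martingale orthogonal to $W$. For Lipschitz data it has a unique square-integrable solution (El Karoui *et al.* 1997; Barles *et al.* 1997).

Lemor *et al.* (2006) showed that (1) can be solved by empirical regressions in a distribution-free way: their algorithm sees only simulated paths of $(X,W)$ and needs no non-degeneracy. Its cost is a power of the inverse accuracy, with an exponent that grows linearly in $d$. We ask whether a better use of the simulator can remove this growth when only the number $Y_0$ is wanted. We show that in general it cannot.

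### 1.1. Applications

The drivers in our lower bound are

$$f(z)=\nu_0z+\nu_1|z|,\qquad \nu_1\ne0.\tag{2}$$

For $\nu_1>0$ and a square-integrable terminal value $\Xi$,

$$Y_0=\sup_\nu\mathbb E^\nu(\Xi).\tag{3}$$

Here $\nu$ runs over the predictable processes with values in $[\nu_0-\nu_1,\nu_0+\nu_1]$, and $\mathbb P^\nu$ is the Girsanov measure that gives $W$ the drift $\nu$. Indeed, $Y$ is a $\mathbb P^\nu$-supermartingale, and it is a martingale for $\nu=\nu_0+\nu_1\operatorname{sign}Z$. The Poisson measure keeps its compensator under every $\mathbb P^\nu$.

Thus (2) describes the control of one bounded drift. It also describes valuation under ambiguity (Chen and Epstein 2002) and, after a change of numéraire, pricing with differential interest rates (Bergman 1995).

### 1.2. Where the dimension comes in

With hypercube bases, the bounds of Lemor *et al.* (2006) give accuracy $\varepsilon$ at cost $\varepsilon^{-(4d+8)}$. Extra simulations reduce this to $\varepsilon^{-(2d+8)}$ (Gobet and Lemor 2008). Later regression schemes improve the exponent, but at a given smoothness it still grows linearly in $d$ (Gobet and Turkedjiev 2016; Bender and Meyer 2023).

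These methods estimate whole functions, which may seem wasteful for one number. Nested methods support this view. When $f$ does not depend on $z$, multilevel Picard schemes have an exponent independent of $d$ (Hutzenthaler *et al.* 2020), also with jumps (Neufeld and Wu 2022). For several classes of drivers depending on $z$, the same holds when $X$ is a Brownian motion or a known non-degenerate diffusion (Hutzenthaler *et al.* 2022; Neufeld and Wu 2023; Beretti *et al.* 2026).

Lower bounds are known for discrete-time control. Chow and Tsitsiklis (1989) treat the deterministic approximation of the whole value function, and Kearns *et al.* (2002) hide a reward in a tree of actions. The closest result is that of Belomestny (2026). For the value at one state of a Lipschitz decision process with a simulator, he finds an exponent of order $\min(d,H)$, where $H$ is the effective horizon. That exponent is bounded when the horizon is fixed.

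In the last two constructions, different actions lead to disjoint sets of states. This mechanism is not available in (3). The horizon is 1, and the densities $\mathrm d\mathbb P^\nu/\mathrm d\mathbb P$ are bounded in $L_2$, so the simulator also visits any region that a control makes likely.

### 1.3. Our contributions

Theorem 1 shows that $\varepsilon^{-d/2+o(1)}$ paths are necessary for each driver (2), in each fixed dimension $d\ge5$, if the Lévy measure is atomless and has polynomially many small jumps. It covers every adaptive use of the simulator, including regression on any class of functions, stratification and nesting to any depth. It does not cover algorithms that evaluate the coefficients of $X$ or reuse the random marks of its jumps. To our knowledge, no lower bound with an exponent growing in $d$ was known for $Y_0$.

Theorem 2 gives the upper bound $\varepsilon^{-d-O(\sqrt d)}$ for all Lipschitz data. Under the assumptions of Theorem 1, the optimal exponent is thus determined up to a factor that tends to 2 as $d\to\infty$.

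Several tools come from elsewhere. Masking a quantity by an independent uniform key is the one-time pad of Shannon (1949). Arguing that random labels are useless until two of them collide is standard in cryptography (Shoup 1997). We also use perturbed test functions (Kushner 1984). For the upper bound, storing a table only between blocks of nested simulation is the strategy of Belomestny (2026); see also the segments of Bender and Meyer (2023). Inside the blocks we use Picard iterations in the form given by Bender and Denk (2007).

### 1.4. Organization of this paper

Section 2 defines the model and the algorithms, and states the results. Section 3 treats differential interest rates. The two theorems are proved in Sections 4 and 5.

## 2. Simulation algorithms

### 2.1. Model

Let $\mu$ be a Poisson measure on $[0,1]\times E$, where $E=\mathbb R^l\setminus\{0\}$, with intensity $\mathrm dt\,\lambda(\mathrm de)$ and compensated measure $\tilde\mu$. The Lévy measure $\lambda$ is fixed and satisfies $\int(1\wedge|e|^2)\lambda(\mathrm de)<\infty$. The filtration $(\mathcal F_t)$ is generated by $W$ and $\mu$, and

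$$X_t=\int_0^tb(s,X_s)\,\mathrm ds+\int_0^t\sigma(s,X_s)\,\mathrm dW_s+\int_0^t\!\!\int_E\beta(s,X_{s-},e)\,\tilde\mu(\mathrm ds,\mathrm de).\tag{4}$$

A *model* is a measurable triple $(b,\sigma,\beta)$ that satisfies the following condition.

**Assumption 1.** *The functions $b$ and $\sigma$ are bounded by $1$ and are $1$-Lipschitz in $(t,x)$. For each $e$, the function $\beta(\cdot,\cdot,e)$ is bounded by $1\wedge|e|$ and is $(1\wedge|e|)$-Lipschitz in $(t,x)$.*

The data of (1) are fixed and satisfy the usual condition.

**Assumption 2.** *The function $\phi$ is Lipschitz. The driver $f$ is uniformly Lipschitz in $(x,y,z)$ and uniformly $\frac12$-Hölder in $t$.*

The last assumption is needed only for the lower bound. It holds, for example, for stable and tempered stable Lévy measures of any positive index.

**Assumption 3.** *The measure $\lambda$ has no atoms, and for some $\alpha>0$ we have $\lambda(|e|\ge r)\ge r^{-\alpha}$ for all small $r>0$.*

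### 2.2. Notation

A *call* to the simulator at $(t,x)$ returns a path $(X^{t,x}_s,W_s-W_t)_{t\le s\le1}$, generated with a new independent copy of $(W,\mu)$. A *simulation algorithm* is a measurable, possibly randomized, rule that chooses each call from the previous answers, decides when to stop, and returns a number $\hat Y_0$. It knows $d,\lambda,f,\phi$, and its computations are free.

Let $M_d(\varepsilon)$ be the infimum of the numbers $M$ for which some simulation algorithm, in every model, makes at most $M$ calls on average and satisfies

$$\mathbb P(|\hat Y_0-Y_0|\le\varepsilon)\ge 3/4 .$$

The letter $C$ denotes positive constants that depend only on $d,\lambda,f,\phi$. We write $x^{(i)}$ for the $i$th coordinate of $x$.

### 2.3. Description of an algorithm

Given $\varepsilon\in(0,1)$, set

$$J=\lceil\varepsilon^{-1/\sqrt d}\rceil,\quad N=J\lceil\varepsilon^{-2}/J\rceil,\quad h=1/N,\quad n=\lceil\varepsilon^{-8}\rceil,\quad r_*=\lceil6\sqrt d\rceil .$$

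The dates $t_k=kh$ are grouped into $J$ blocks of length $1/J$, and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. We write $[f]$ and $[\phi]$ for $f$ and $\phi$ truncated to $[-1/\varepsilon,1/\varepsilon]$.

Let $\delta=\varepsilon/\sqrt J$, $R=\delta\lceil\varepsilon^{-1/d}/\delta\rceil$ and $\Gamma=\delta\mathbb Z^d\cap[-R,R]^d$. The chain $(\tilde X_k)$ follows (4) inside each block. At the end of a block it is projected onto $[-R,R]^d$. Each coordinate is then rounded at random to one of the two neighbouring multiples of $\delta$, with its mean preserved.

*Initialization.* The table at time 1 is $g=[\phi]$ on $\Gamma$.

*Iteration.* Consider a block $k_0\le k<k_1$, with a table $g$ at time $t_{k_1}$. Put $\hat F^0=0$. To sample $\hat F^{r+1}_k(x)$, simulate $n$ paths from $(t_k,x)$ and compute on each of them

$$S=g(\tilde X_{k_1})+h\sum_{k<i<k_1}\hat F^r_i(\tilde X_i),$$

using independent recursive calls. Return $[f]\big(t_k,x,\overline S,\,h^{-1}\overline{S\Delta W_k}\big)$, where a bar denotes the average over the $n$ paths. The new table at $x\in\Gamma$ is the average, over $n$ paths from $(t_{k_0},x)$, of

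$$g(\tilde X_{k_1})+h\sum_{k_0\le i<k_1}\hat F^{r_*}_i(\tilde X_i).$$

The output $\hat Y_0$ is the entry at $x=0$ of the table at time 0.

### 2.4. Main results

**Theorem 1.** *Let $d\ge5$ and suppose that Assumption 3 holds. Let $f$ be given by (2) and let $\phi(x)=x^{(5)}$. Then, for all sufficiently small $\varepsilon$,*

$$M_d(\varepsilon)\ \ge\ \varepsilon^{-d/2}\exp\Big(-C\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\Big).$$

*The bound already holds for time-homogeneous models with constant $\sigma$.*

*Remark 1.* If $\nu_1=0$, then $Y_0=\mathbb E\{\phi(X_1)\exp(\nu_0W_1-\nu_0^2/2)\}$ and $M_d(\varepsilon)\le C\varepsilon^{-2}$. An arbitrarily small kink in the driver therefore raises the exponent to at least $d/2$.

*Remark 2.* The proof gives the algorithm everything except the function $\beta$ and the marks of the jumps; between jumps, $X$ moves only by $\sigma\,\mathrm dW$. The bound therefore remains valid if the algorithm chooses or controls the path of $W$, or if it receives Euler approximations instead of exact paths.

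**Theorem 2.** *Under Assumptions 1 and 2, for every $d\ge1$ and all sufficiently small $\varepsilon$, the algorithm of Section 2.3 satisfies $\mathbb E|\hat Y_0-Y_0|^2\le C\varepsilon^2$ and makes at most $C\varepsilon^{-d-83\sqrt d}$ calls. Hence $M_d(\varepsilon)\le C\varepsilon^{-d-83\sqrt d}$.*

**Corollary 1.** *Under the assumptions of Theorem 1, every limit point of $\log M_d(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ lies in $[d/2,\ d+83\sqrt d]$.*

### 2.5. Accuracy and complexity

Table 1 compares the exponents. The first two entries count operations and neglect localization and logarithmic factors. The last two count paths. Theorem 2 improves on the earlier entries only for very large $d$; its role is to bound the leading coefficient.

**Table 1.** Exponent of $1/\varepsilon$ in the cost

| Lemor *et al.* (2006) | Gobet and Lemor (2008) | Theorem 2 | Any simulation algorithm (Theorem 1) |
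|---|---|---|---|
| $4d+8$ | $2d+8$ | $d+O(\sqrt d)$ | at least $d/2$ |

In terms of a budget $\mathcal C$, the worst-case squared error in the setting of Theorem 1 cannot decrease faster than $\mathcal C^{-4/d-o(1)}$.

## 3. Differential interest rates

Consider a Black–Scholes asset, $\mathrm dS_t=S_t(\mu_S\,\mathrm dt+\sigma_S\,\mathrm dW_t)$ with $S_0=1$ and $\sigma_S>0$. The lending rate is $r_0$ and the borrowing rate is $r_1>r_0$. Prices solve (1) with the driver

$$f_B(y,z)=-r_0y-\theta_Sz+(r_1-r_0)(z/\sigma_S-y)^+,\qquad\theta_S=(\mu_S-r_0)/\sigma_S .$$

This is the driver of the first numerical test of Lemor *et al.* (2006). We regard $X$ as a vector of non-traded factors.

**Corollary 2.** *Let $d\ge5$ and suppose that Assumption 3 holds. The lower bound of Theorem 1 holds for the price of the claim $S_1X^{(5)}_1$, which delivers $X_1^{(5)}$ shares.*

*Proof.* Let $(\tilde Y,\tilde Z,\tilde L)$ solve (1) with terminal value $X_1^{(5)}$ and driver $(\sigma_S-\theta_S)z+(r_1-r_0)z^+/\sigma_S$. This driver has the form (2), with $\nu_1=(r_1-r_0)/(2\sigma_S)$. By Itô's formula,

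$$Y=S\tilde Y,\qquad Z=S(\tilde Z+\sigma_S\tilde Y),\qquad \mathrm dL=S\,\mathrm d\tilde L$$

solves the equation with driver $f_B$ and terminal value $S_1X_1^{(5)}$. This solution is square-integrable, since $S$ and $X$ have moments of all orders, $|\tilde Y_t|\le C(1+|X_t|)$, and $\tilde Z$ is bounded (Proposition 4). Hence the price is $\tilde Y_0$. □

## 4. Proof of Theorem 1

We may assume that $\nu_1>0$. Indeed, changing the sign of the fifth coordinate of the model and of $(Y,Z,L)$ replaces $\nu_1$ by $-\nu_1$. The notation of this section is independent of that of Section 2.3.

We first build a control problem on a torus in which a sign $\iota\in\{-1,1\}$ passes through $n$ stages, each containing about $N$ small jumps. The effect of $\iota$ on the value does not vanish as $N\to\infty$ (Proposition 1). We then place this problem inside the cells of a fine grid of $\mathbb R^d$. Each jump moves the process to one of $K^d$ cells, and each cell masks the torus variable with its own random key (Proposition 2). Finally, we show that until two jumps land in the same cell, each stage multiplies the cost of detecting $\iota$ by at least $N^{1/4}/2$ (Proposition 3).

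Throughout, $n,K\ge1$ and $N\ge n+2$ are integers, and $N$ is larger than a constant $C$.

### 4.1. Extra notation for the proof

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ refer to the uniform probability, and $\|s\|$ is the distance from $s$ to 0. Fix a Lipschitz function $\chi:\mathbb T\to[0,1]$ equal to 1 for $\|s\|\le\pi/12$ and to 0 for $\|s\|\ge\pi/6$.

For $|g|\le1/2$, let $H(g,\cdot)$ be the inverse of the map $y\mapsto y+g\sin y$ of $\mathbb T$. It sends the uniform law to the law with density $1+g\cos(\cdot)$. The derivatives of $H(g,y)-y$ are bounded by $2$ in $g$ and by $2|g|$ in $y$.

Points of $\mathbb T^4$ are written $p=(w,s,\theta,m)$. Set

$$G_0(p)=\iota,\qquad G_j(p)=\chi(m-s)\cos\theta\quad(1\le j\le n),\qquad G_j(p)=0\quad(j>n).$$

Let $\kappa\in(0,1/2]$ be a constant, chosen in Section 4.3 in terms of $d$ and $\lambda$. For $\xi\in[0,2\pi)^4$, define

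$$\Delta^0_j(p,\xi)=\Big(\xi_1,\ 0,\ N^{-1/2}\cos\big(w+(1-\chi(s))\xi_2\big),\ 0\Big),$$

$$\Delta^1_j(p,\xi)=(\xi_1,\ \xi_2,\ \xi_3,\ m'-m),\qquad m'=H(\kappa G_j(p),m+\xi_4).\tag{5}$$

The *torus process* $(j_t,P_t)$ starts at stage $j_0=0$ and evolves as follows, with a new uniform $\xi$ at each jump.

- Between jumps only $w$ moves, with $\mathrm dw=\sqrt N\,\mathrm dW$.
- *Short jumps* occur at rate $N$ and add $\Delta^0_j(p,\xi)$ to $p$.
- *Gates* occur at rate 1. They add $\Delta^1_j(p,\xi)$ to $p$ and increase $j$ by one. Each coordinate then receives, independently and with probability $1/2$, an independent uniform shift.

The payment $\Xi$ equals $\cos m'$ at the gate that leaves stage $n$. It is 0 if this gate has not occurred by time 1.

### 4.2. Propagation of the value

**Proposition 1.** *The value $u^\iota=\sup_\nu\mathbb E^\nu(\Xi)$ does not depend on $P_0$, and*

$$u^+-u^-\ge\frac{C^{-n}}{(2n+1)!}-CN^{-1/2}.$$

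*Proof.* Let $u_j(t,p)\in[-1,1]$ be the value of the future payment, starting from $(j,p)$ at time $t$. For $1\le j\le n$, put

$$A_j(t)=\int u_j(t,p)\cos m\,\mathrm dp,\qquad B_j(t)=\int u_j(t,p)\,\mathrm dp,$$

and let $A_{n+1}=1$, $B_{n+1}=0$. These functions do not depend on $\iota$.

After a gate from $(j,p)$, the new point has density $1+\frac\kappa2G_j(p)\cos(\cdot)$ in its last coordinate and is uniform in the others. Also $\mathbb E\cos m'=\frac\kappa2G_j(p)$. Dynamic programming at the next gate time $\tau$ therefore gives, for $0\le j\le n$,

$$u_j(t,p)=\int_t^1e^{t-r}B_{j+1}(r)\,\mathrm dr+\frac\kappa2\sup_\nu\mathbb E^\nu\big\{\mathbf 1_{\tau\le1}A_{j+1}(\tau)G_j(P_{\tau-})\big\}.\tag{6}$$

For $j=0$ this does not depend on $p$, and

$$u^+-u^-=\kappa\int_0^1e^{-r}A_1(r)\,\mathrm dr.\tag{7}$$

Let $1\le j\le n$. The coordinates $m$ and $s$ are constant before $\tau$, so (6) yields

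$$A_j(t)=\frac\kappa2\iint\chi(m-s)\cos(m)\,\bar R_j(t,s)\,\mathrm dm\,\mathrm ds,\tag{8}$$

where $\bar R_j(t,s)$ is the average over the starting values $(w,\theta)$ of

$$\sup_\nu\mathbb E^\nu\{\mathbf 1_{\tau\le1}A_{j+1}(\tau)\cos\theta_{\tau-}\}.$$

We establish three properties of $\bar R_j$.

(a) *We have $\bar R_j\ge0$.* Under the constant control $\nu_0$, the law of $(\tau,\theta_{\tau-}-\theta)$ does not depend on the starting value $\theta$. The corresponding expectation thus averages to zero.

(b) *If $\chi(s)=0$, then $\bar R_j(t,s)=0$.* In this case the phases $w+\xi_2$ are uniform given the past. Under every control, $\theta$ is then a compound Poisson process with the same law, independent of $\tau$. The control has no effect, and the argument for (a) gives zero.

(c) *If $\chi(s)=1$ and $A_{j+1}\ge0$, then*

$$\bar R_j(t,s)\ge C^{-1}\int_t^1(r-t)A_{j+1}(r)\,\mathrm dr-CN^{-1/2}.$$

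To prove (c), use the feedback $\nu(w)=\nu_0+c\sin w$, with $c=\pm\min(\nu_1,1)$. In the absence of gates, $(w,\theta)$ has the generator

$$\mathcal Lg=\frac N2\partial_w^2g+\sqrt N\nu(w)\partial_wg+N\Big\{\int g(w',\theta+N^{-1/2}\cos w)\,\mathrm dw'-g\Big\}.$$

Take $g=e^{\mathrm i\theta}\{1+N^{-1/2}g_1(w)+N^{-1}g_2(w)\}$, where $g_1$ and $g_2$ are trigonometric polynomials with mean zero. Then

$$e^{-\mathrm i\theta}\mathcal Lg=\sqrt N\big(\mathrm i\cos w+\tfrac12g_1''-g_1\big)+\big(-\tfrac12\cos^2w+\nu g_1'+\tfrac12g_2''-g_2\big)+O(N^{-1/2}).$$

The choice $g_1=\frac{2\mathrm i}3\cos w$ cancels the first bracket. The function $-\frac12\cos^2w+\nu g_1'$ then has mean $-\frac14-\frac{\mathrm ic}3$, and we choose $g_2$ so that the second bracket equals this mean. Hence $\mathcal Lg=-(\frac14+\frac{\mathrm ic}3)g+O(N^{-1/2})$ uniformly. By Dynkin's formula, for $0\le r\le1$,

$$\mathbb E^\nu\cos\theta_{t+r}=e^{-r/4}\cos(\theta-cr/3)+O(N^{-1/2}).$$

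Give $c$ the sign of $\sin\theta$, where $\theta$ is the starting value. The average over $\theta$ of the main term is then $\frac2\pi e^{-r/4}\sin(|c|r/3)\ge C^{-1}r$. Under this control, $\tau-t$ is an independent exponential time. Since $0\le A_{j+1}\le1$, (c) follows.

By (b), the integrand of (8) vanishes unless $\|s\|\le\pi/6$ and $\|m-s\|\le\pi/6$. On that set $\cos m\ge1/2$. By (a), the integrand is non-negative, so all the $A_j$ are non-negative. Restricting (8) to $\|s\|,\|m-s\|\le\pi/12$ and using (c), we find a constant $c_*\in(0,1]$ such that

$$A_j(t)\ge c_*\int_t^1(r-t)A_{j+1}(r)\,\mathrm dr-CN^{-1/2}.$$

Since $\int_t^1(r-t)\,\mathrm dr\le1/2$, induction gives

$$A_{n+1-i}(t)\ge c_*^i\frac{(1-t)^{2i}}{(2i)!}-2CN^{-1/2}\qquad(0\le i\le n).$$

We conclude with (7). □

### 4.3. The models in $\mathbb R^d$

*Scales.* Fix an integer $k\ge3$ with $\alpha(k-1)\ge2$, and put

$$\ell=N^{-k},\qquad\delta=\frac{\ell}{NK},\qquad\rho_1=\rho_2=\ell\delta,\qquad\rho_3=\rho_4=\rho=\ell^3\delta .$$

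*Cells and keys.* The *address* $a(x)\in\mathbb Z^d$ of $x$ is defined by $x-\delta a(x)\in[-\delta/2,\delta/2)^d$. The *stage* $j(a)\in\{0,\dots,N-1\}$ of an address is the residue of $a^{(1)}$ modulo $N$. Define

$$y(x)=\Big(\frac{x^{(i)}-\delta a^{(i)}(x)}{\rho_i}\Big)_{1\le i\le4}\in\mathbb T^4,\qquad\vartheta(x)=\min\Big\{1,\ 2-\frac4\delta|x-\delta a(x)|_\infty\Big\}.$$

The cut-off $\vartheta$ is $(4/\delta)$-Lipschitz and vanishes on the boundaries of the cells. Given a family of *keys* $\psi:\mathbb Z^d\to\mathbb T^4$, set $p(x)=y(x)+\psi(a(x))$.

*Lifts.* Let $\eta_0=N^{-2}$ and $\eta_1=1/2$. For $i\in\{0,1\}$ and $z\in[0,2\pi)$, put

$$\Lambda_i(z)=\min\{z,\ (1-\eta_i)(2\pi-z)/\eta_i\}.$$

This is an $\eta_i^{-1}$-Lipschitz map from $\mathbb T$ to $[0,2\pi]$, which we apply to vectors coordinatewise. The difference $\Lambda_i(z)-z$ vanishes up to $2\pi(1-\eta_i)$ and then decreases linearly to $-2\pi$. For uniform $z$, it is therefore zero with probability $1-\eta_i$ and otherwise uniform on $\mathbb T$.

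*Marks.* By Assumption 3, there are $r_\lambda\in(0,1]$ and disjoint sets

$$E_1\subset\{|e|\ge r_\lambda\},\qquad E_0\subset\{|e|\ge N\ell\},\qquad\lambda(E_1)=1,\quad\lambda(E_0)=N .$$

As $\lambda$ is atomless, we can attach to $e\in E_i$, measurably, variables $(v,\xi,U)$ that are independent under the normalized restriction of $\lambda$ and have the following laws. The vectors $\xi$ and $U$ are uniform on $[0,2\pi)^4$. The vector $v$ is uniform on $N\{1,\dots,K\}^d+(i,0,\dots,0)$.

*Coefficients.* For $e\in E_i$ and $a=a(x)$, define

$$D=\psi(a)-\psi(a+v)+\Delta^i_{j(a)}(p(x),\xi)\in\mathbb T^4,\qquad V=D-U,\qquad S=U+\Lambda_i(V)\in[0,4\pi]^4,\tag{9}$$

$$\beta(x,e)=\delta v+\vartheta(x)\Big(\rho_1S_1,\dots,\rho_4S_4,\ \kappa\rho\,\mathbf 1_{i=1,\,j(a)=n}\cos m',\ 0,\dots,0\Big),\tag{10}$$

with $m'$ as in (5). Set $\beta=0$ for $e\notin E_0\cup E_1$, and

$$b(x)=\int\beta(x,e)\lambda(\mathrm de),\qquad\sigma=(\rho_1\sqrt N,0,\dots,0).$$

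The drift cancels the compensator, so $X$ is the sum of $\sigma W$ and of its jumps.

**Proposition 2.** *If $\kappa$ is a small enough constant, these coefficients satisfy Assumption 1 for all $\iota$ and $\psi$. There is a number $y_*$, independent of $\iota$ and $\psi$, such that*

$$|Y_0-y_*-\kappa\rho\,u^\iota|\le C\rho N^{-1/4}.$$

*Proof.* We first check Assumption 1, writing $C_d$ for constants that depend only on $d$. The vector multiplying $\vartheta$ in (10) has norm at most $C_d\ell\delta$. Hence $|\beta|\le C_d\ell$, and the cut-off contributes at most $C_d\ell$ to the Lipschitz constant. It remains to examine this vector inside one cell, where the keys are constant.

If $e\in E_0$, only $S_3$ depends on $x$, and it does so through $(w,s)$. The Lipschitz constant is at most $C_dN^2\rho/\rho_1\le C_d\ell$.

If $e\in E_1$, only $S_4$ and the fifth coordinate depend on $x$. The map $x\mapsto p(x)$ is $\rho^{-1}$-Lipschitz, and $p\mapsto m'-m$ is $C_d\kappa$-Lipschitz. The Lipschitz constant is thus at most $C_d\kappa$.

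Since $\vartheta$ vanishes on the boundaries of the cells, $\beta(\cdot,e)$ is globally Lipschitz, with constant $C_d\ell$ on $E_0$ and $C_d(\kappa+\ell)$ on $E_1$. The size and the Lipschitz constant of $b$ are at most $C_d(\kappa+N\ell)$. Assumption 1 follows when $\kappa$ is a small multiple of $r_\lambda$ and $N$ is large.

We now construct the torus process on the probability space of $X$. At each jump time, record the type $i$, the vector $\xi$ and $V=V(X_{t-},e)$. For every $x$, the pair $(\xi,V(x,e))$ is uniform, because $U$ is uniform and independent of $(v,\xi)$. The recorded point measure thus has a deterministic compensator. It is therefore an $(\mathcal F_t)$-Poisson measure independent of $W$ (Ikeda and Watanabe 1989: Section II.6).

Drive $(j_t,P_t)$ by this measure and by $W$, starting from $P_0=\psi(0)$, and use $\Lambda_1(V)-V$ as the extra shift at gates. Martingales of the filtration generated by this measure and $W$ remain $(\mathcal F_t)$-martingales. By uniqueness for the GBSDE, the supremum of $\mathbb E^\nu(\Xi)$ over $(\mathcal F_t)$-predictable controls is still $u^\iota$.

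Let $a_t$ be the sum of the vectors $v$ up to time $t$. Let $\Omega_0$ be the event that there are at most $N^2$ jumps and fewer than $N$ gates, that $\sup_t|W_t|\le N$, and that $\Lambda_0(V)=V$ at every short jump. By Markov's inequality, $\mathbb P(\Omega_0^c)\le C/N$. On $\Omega_0$,

$$|X_t-\delta a_t|_\infty\le\ell\delta(N^{3/2}+4\pi N^2)\le\delta/4 .$$

Hence $a(X_t)=a_t$, $\vartheta(X_t)=1$ and $j(a_t)=j_t$. By (9), a jump changes $p(X)$ by

$$S+\psi(a+v)-\psi(a)=\Delta^i_{j(a)}+\Lambda_i(V)-V .$$

By induction on the jumps, $p(X_t)=P_t$ on $\Omega_0$, and so $X_1^{(5)}=\delta a_1^{(5)}+\kappa\rho\,\Xi$ there. Everywhere,

$$|X_1^{(5)}-\delta a^{(5)}_1-\kappa\rho\,\Xi|\le\rho(1+j_1)\mathbf 1_{\Omega_0^c}.$$

The right-hand side has $L_2(\mathbb P)$-norm at most $C\rho N^{-1/4}$, and the densities $\mathrm d\mathbb P^\nu/\mathrm d\mathbb P$ are bounded in $L_2$. Finally, $y_*=\delta\,\mathbb E^\nu a_1^{(5)}$ does not depend on $\nu$, $\iota$ or $\psi$. The result follows from (3). □

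### 4.4. Propagation of the information

From now on the keys $\psi(a)$ are independent and uniform. We give the algorithm a stronger tool than the simulator. A *jump query* $(x,i)$ draws a new pair $(v,\xi)$ of type $i$ and returns $v$ and the vector $D$ of (9). If $i=1$ and $j(a(x))=n$, it also returns $m'$.

The algorithm can draw $U$ itself and compute the jump (10). It can also draw $W$ and the times and types of the jumps. A call to the simulator can therefore be reproduced with at most $N+1$ jump queries on average.

**Proposition 3.** *Suppose that an algorithm makes at most $Q$ jump queries. The laws of its output for $\iota=1$ and $\iota=-1$, averaged over the keys, are at total variation distance at most*

$$2Q^2K^{-d}+(2N^{-1/4})^nQ .$$

The proof uses games $\mathcal G_1,\dots,\mathcal G_{n+1}$. In each of them, a player who does not know $\iota$ grows a forest in a bounded number of moves and then gives an output. Each node has a known stage and a hidden label in $\mathbb T^4$. The moves are as follows.

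1. Create a root of any stage $j\le n$. Its label is uniform.
2. Choose a node of stage $j\le n$, a shift $y\in\mathbb T^4$ and a type $i\in\{0,1\}$. If the node has label $P$, this creates a child of stage $j+i$ with label $P+y+\Delta^i_j(P+y,\xi)$, for a new uniform $\xi$. The edge is called short if $i=0$ and a gate if $i=1$.
3. *Read* a node created by a gate. This reveals the last coordinate of its label.

The first two moves reveal nothing. In $\mathcal G_j$, only nodes of stage $j$ may be read.

**Lemma 1.** *Let $1\le j\le n$. Every strategy in $\mathcal G_{j+1}$ can be converted into a strategy in $\mathcal G_j$ such that, for each $\iota$, the law of the output is unchanged and the expected number of readings is multiplied by at most $2N^{-1/4}$.*

*Proof.* Put $q=N^{-1/4}$ and $I=\lceil N^{1/4}\rceil$. We may assume that no node is read twice. The new player runs the old strategy and makes in $\mathcal G_j$ all its moves at stages below $j$. Moves at stages $j$ and above are only recorded. We must explain how to answer the readings at stage $j+1$.

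The nodes of stage $j$ split into *families*. A family consists of a *head*, which is a root or the child of a gate, and of its descendants by short edges. The player can sample a family headed by a root without help. Consider another family, whose head has label $(w_0,s_0,\theta_0,m_0)$. We describe its law given the last coordinates of all heads.

By (5), the variables $\theta_0$ and $\varrho=m_0-s_0$ are independent and uniform. The first coordinates $w_o$ of the nodes $o$ of the family are also independent and uniform, since each edge adds a new $\xi_1$. For a short edge $e$ leaving $o$ with shift $y_e$, let $\zeta_e$ be its variable $\xi_2$, and put

$$\varphi_e=w_o+y_e^{(1)}+\big(1-\chi(s_o+y_e^{(2)})\big)\zeta_e .\tag{11}$$

Here $s_o$ equals $m_0-\varrho$ plus a known sum of shifts. Given all these variables, the readings of the gates leaving the family are independent. Each has a density

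$$g=1+\kappa\,\chi(\varrho+c_1)\cos\Big(\theta_0+c_2+N^{-1/2}\sum_e\cos\varphi_e\Big)\cos(\cdot),\tag{12}$$

where $c_1,c_2$ are known combinations of shifts, and the sum runs over the short edges from the head to the gate.

We sample the variables $w_o$ and $\zeta_e$ only when a reading first needs them. Until then they are independent of everything that the old strategy has seen. When an edge $e$ leaving $o$ is needed for the first time, call it *free* if $w_o$ has not yet been needed, and *bound* otherwise. For a free edge, $(\varphi_e,\zeta_e)$ is uniform and independent of $m_0$ and of the past. The player samples this pair directly and regards (11) as the definition of $w_o$. This does not require $m_0$.

Each reading after the first creates at most one bound edge. Indeed, its path follows the subtree of edges already needed and then leaves it. All edges after the first new one start from nodes outside that subtree, so they are free.

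For each of the first $I$ readings from the family, the sum in (12) therefore contains at most $I-1\le N^{1/4}$ bound edges. Let $\tilde g$ be the density (12) with these edges omitted. The player can compute $\tilde g$ without $m_0$. Moreover $|g-\tilde g|\le q/2$ and $\tilde g\ge1/2$, so

$$g=(1-q)\tilde g+q\,g_{\rm res}$$

for some probability density $g_{\rm res}$.

As long as the head is unread, the player answers each of these readings by tossing an independent coin. With probability $1-q$, the answer is drawn from $\tilde g$. With probability $q$, the player reads the head, learns $m_0$, computes $g$ from (11) and (12), and draws from $g_{\rm res}$. At the $(I+1)$th reading from the family, the head is read in any case. Once the head has been read, answers are drawn from $g$.

All answers have the correct conditional law. Let $\mathcal R$ be the total number of readings made by the old strategy. The coins cause at most $q\,\mathbb E\mathcal R$ readings on average. The number of families with more than $I$ readings is at most $\mathcal R/I\le q\mathcal R$. This proves the lemma. □

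*Proof of Proposition 3.* Modify the jump queries as follows. After $v$ is drawn, and before the answer is computed, replace $\psi(a+v)$ by a new independent uniform key. If keys are sampled when first used, the original and modified experiments can be coupled so that they agree until $a+v$ is an address met in an earlier query. Fewer than $2t-1$ addresses have been met before the $t$th query. For each $\iota$, the two experiments are thus within total variation distance $Q^2K^{-d}$.

In the modified experiment, $D$ is uniform and independent of $(v,\xi)$, of the past and of the other keys. We may therefore draw $D$ first and set

$$\psi(a+v)=\psi(a)+\Delta^i_{j(a)}(y(x)+\psi(a),\xi)-D.\tag{13}$$

A player of $\mathcal G_{n+1}$ can reproduce this experiment. For each address $a$ of stage at most $n$ that has been met, the player keeps a node, with label $P$, and a known offset $c$, such that $\psi(a)=P+c$. A new source address receives a root and the offset 0.

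At a query $(x,i)$, the player draws $v$ and $D$, and creates a child of type $i$ with shift $y(x)+c$. By (13), this child represents $a+v$, with offset $-y(x)-D$. If $m'$ is required, the player reads the child.

Addresses of stage greater than $n$ need no node. Queries there return only independent variables $(v,D)$. A gate from stage $N-1$ leads back to stage 0, but it produces an independent uniform key because $G_{N-1}=0$. Its target is then treated as a new address.

This strategy makes at most $Q$ readings. Applying Lemma 1 $n$ times gives a strategy in $\mathcal G_1$ with the same output law and at most $(2N^{-1/4})^nQ$ readings on average. Before its first reading, a player has seen nothing that depends on $\iota$. The distance between the two output laws is thus at most the probability that a reading occurs, which is at most $(2N^{-1/4})^nQ$. □

### 4.5. Choice of the parameters

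Write $\mathcal E=\log(1/\varepsilon)$ and take

$$n=\Big\lceil\sqrt{\mathcal E/\log\mathcal E}\,\Big\rceil,\qquad N=\Big\lceil\exp\big(5d\sqrt{\mathcal E\log\mathcal E}\,\big)\Big\rceil,\qquad K=\big\lfloor N^{-4k-2}/\varepsilon\big\rfloor .$$

As $\varepsilon\to0$, we have $K\to\infty$ and

$$C^n(2n+1)!=\exp\big((1+o(1))\sqrt{\mathcal E\log\mathcal E}\,\big)=o(N^{1/4}).$$

Also $\rho=N^{-4k-1}/K\ge N\varepsilon$. By Propositions 1 and 2, for small $\varepsilon$, every model with $\iota=1$ has a value $Y_0$ that exceeds the value of every model with $\iota=-1$ by at least $\rho N^{-1/4}>2\varepsilon$.

Consider an algorithm with accuracy $\varepsilon$ and at most $M$ calls on average. Comparing its output with a fixed threshold identifies $\iota$ with probability at least $3/4$, whatever the keys. Implement it with jump queries, and stop it if it needs more than $Q=\lceil20(N+1)M\rceil$ of them. For each $\iota$, this happens with probability at most $1/20$. Proposition 3 gives

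$$\tfrac25\le2Q^2K^{-d}+(2N^{-1/4})^nQ .$$

For small $\varepsilon$ we have $(N^{1/4}/2)^n\ge e^{d\mathcal E}\ge K^d$, so this inequality forces $Q\ge K^{d/2}/3$. Hence

$$M\ge C^{-1}K^{d/2}/N\ge\varepsilon^{-d/2}N^{-C},$$

which proves Theorem 1. □

## 5. Proof of Theorem 2

We return to the notation of Section 2.3. We use the standard bounds $\sup_t\mathbb E|X_t|^p\le C_p$ and $|Y_t|\le C(1+|X_t|)$, and the stability of (1) and (4) in $L_2$. All are uniform over the models.

### 5.1. Time discretization

Write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditional expectation and variance at time $t_k$, and put

$$\Psi_k(x,V)=\mathbb E_kV+hf\big(t_k,x,\mathbb E_kV,h^{-1}\mathbb E_k(V\Delta W_k)\big).$$

With $D=V-V'$, the Lipschitz condition and the Cauchy–Schwarz inequality give, for any real $\omega$,

$$|\Psi_k(x,V)-\Psi_k(x',V')+h\omega|^2\le(1+Ch)\big\{\mathbb E_kD^2-\tfrac12\operatorname{Var}_kD+h|x-x'|^2+h\omega^2\big\}.\tag{14}$$

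Let $\bar Z_k=h^{-1}\mathbb E_k\int_{t_k}^{t_{k+1}}Z_t\,\mathrm dt$ and $\mathcal Z(h)=\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|Z_t-\bar Z_k|^2\mathrm dt$. This is the squared distance from $Z$ to the adapted step processes on the grid, so $\mathcal Z(h)\to0$ as $h\to0$.

For a square-integrable adapted sequence $(x_k)$, set $y_N=\phi(x_N)$, $y_k=\Psi_k(x_k,y_{k+1})$ and $z_k=h^{-1}\mathbb E_k(y_{k+1}\Delta W_k)$. Then

$$|Y_0-y_0|^2+\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|Z_t-z_k|^2\mathrm dt\le C\Big(h+\mathcal Z(h)+\max_k\mathbb E|X_{t_k}-x_k|^2\Big).\tag{15}$$

To see this, let $\hat Z_k=h^{-1}\mathbb E_k(Y_{t_{k+1}}\Delta W_k)$. By (1), $|\hat Z_k-\bar Z_k|^2\le\mathbb E_k\int_{t_k}^{t_{k+1}}f^2\,\mathrm dt$. Moreover, $Y_{t_k}=\Psi_k(X_{t_k},Y_{t_{k+1}})+h\omega_k$, where

$$h\omega_k=\mathbb E_k\int_{t_k}^{t_{k+1}}\big\{f(t,X_t,Y_t,Z_t)-f(t_k,X_{t_k},\mathbb E_kY_{t_{k+1}},\hat Z_k)\big\}\mathrm dt .$$

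Thus $h\sum_k\mathbb E\omega_k^2\le C(h+\mathcal Z(h))$. Iterating (14), and using $h|\hat Z_k-z_k|^2\le\operatorname{Var}_k(Y_{t_{k+1}}-y_{k+1})$, we obtain (15).

The next estimate is due to Zhang (2004) for diffusions; see Bouchard and Elie (2008) for finite Lévy measures. We give a proof under Assumptions 1 and 2.

**Proposition 4.** *We have $|Z|\le C$ almost everywhere, and $\mathcal Z(h)\le Ch$.*

*Proof.* Both properties pass to $L_2$ limits. By mollification we may therefore assume that the coefficients are smooth in $(x,y,z)$, with the same Lipschitz constants.

Apply the preceding scheme on a grid of step $h'$ that refines the grid of step $h$, with the Euler scheme of (4) as $(x_k)$. In this proof the indices refer to the fine grid. Then $y_k$ is a $C^1$ function of $x_k$, and by (14) this function is $C$-Lipschitz. Let $p_k$ be its gradient at $x_k$, so that $|p_k|\le C$. Gaussian integration by parts gives

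$$z_k=\mathbb E_k(p_{k+1})\cdot\sigma(t_k,x_k),$$

and hence $|z_k|\le C$.

The Jacobian of one Euler step is $\mathrm{Id}+h'\nabla b+\Theta_k$, where $\mathbb E_k\Theta_k=0$ and $\mathbb E_k|\Theta_k|^2\le Ch'$. Differentiating the recursion gives

$$p_k=\mathbb E_k\big\{(\mathrm{Id}+h'\nabla b+\Theta_k)^*p_{k+1}(1+h'\partial_yf+\partial_zf\,\Delta W_k)\big\}+h'\nabla_xf,$$

where the derivatives of $b$ and $f$ are bounded and known at time $t_k$. With $v_k=\mathbb E_k|p_{k+1}-\mathbb E_kp_{k+1}|^2$, it follows that

$$|p_k-\mathbb E_kp_{k+1}|\le C\big(h'+\sqrt{h'v_k}\big).$$

Consequently,

$$\mathbb Ev_k\le\mathbb E|p_{k+1}|^2-\mathbb E|p_k|^2+C\,\mathbb E\big(h'+\sqrt{h'v_k}\big).$$

Summing and using Young's inequality, we get $\sum_k\mathbb Ev_k\le C$. Splitting the increments of $p$ into martingale and predictable parts gives, for $i\le k$,

$$\mathbb E|z_k-p_i\cdot\sigma(t_i,x_i)|^2\le C\sum_{j=i}^k(h'+\mathbb Ev_j).$$

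Take for $t_i$ the left end of the coarse interval containing $t_k$, multiply by $h'$, and sum over $k$. The squared distance from $(z_k)$ to the adapted step processes on the coarse grid is then at most $Ch$. By (15), $(z_k)$ converges to $Z$ as $h'\to0$. □

### 5.2. Rounding and truncation

Drive $\tilde X$ and $X$ by the same noise. The rounding variables are independent of this noise, and adding them to the filtration does not change $(Y,Z)$. Let $e_i$ be the mean square distance between $\tilde X$ and $X$ after the $i$th rounding. The projection is 1-Lipschitz and the rounding is unbiased, so

$$e_{i+1}\le(1+C/J)e_i+CJ\,\mathbb E\operatorname{dist}(X_{(i+1)/J},[-R,R]^d)^2+d\delta^2 .$$

The expectation is at most $CR^{-4d}\le C\varepsilon^4$, and $J\le2/\varepsilon$. Hence $\max_k\mathbb E|X_{t_k}-\tilde X_k|^2\le C\varepsilon^2$.

Let $\tilde y_k$ be the scheme built on $\tilde X$, $[f]$ and $[\phi]$. By Proposition 4, $f(t,X_t,Y_t,Z_t)$ and $\phi(X_1)$ have bounded fourth moments. The truncation therefore adds at most $C\varepsilon^2$ to the right-hand side of (15). We obtain

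$$|Y_0-\tilde y_0|\le C\varepsilon.\tag{16}$$

### 5.3. Propagation of the error

All tables are bounded by $2/\varepsilon$. Fix a block and condition on its terminal table $g$. Let $\mathcal Tg$ be the result of the exact recursion over this block, with driver $[f]$. For functions $F=(F_k)_{k_0\le k<k_1}$, put

$$(\Phi F)_k(x)=[f]\big(t_k,x,\mathbb E(S_k\mid\tilde X_k=x),h^{-1}\mathbb E(S_k\Delta W_k\mid\tilde X_k=x)\big),$$

where $S_k=g(\tilde X_{k_1})+h\sum_{k<i<k_1}F_i(\tilde X_i)$. The exact recursion defines a fixed point $F^*$ of $\Phi$. For the chain started at $(t_{k_0},x)$,

$$\mathcal Tg(x)=\mathbb E\Big\{g(\tilde X_{k_1})+h\sum_{k_0\le i<k_1}F_i^*(\tilde X_i)\Big\}.$$

For this chain, set $\|F\|^2=h\sum_k\mathbb EF_k(\tilde X_k)^2$. Given $F$ and $F'$, let $\Sigma=h\sum_i(F_i-F_i')(\tilde X_i)$, the sum running over the block. This sum and its partial sums have second moments at most $J^{-1}\|F-F'\|^2$. The last arguments of $[f]$ in $\Phi F$ and $\Phi F'$ differ by $h^{-1}\mathbb E_k(\Sigma\Delta W_k)$. By orthogonality of martingale increments,

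$$h\sum_k\mathbb E|h^{-1}\mathbb E_k(\Sigma\Delta W_k)|^2\le\mathbb E\Sigma^2 .$$

Therefore $\|\Phi F-\Phi F'\|\le CJ^{-1/2}\|F-F'\|$.

Let $F^r_k(x)$ be the mean of $\hat F^r_k(x)$. The two averages used in $\hat F^{r+1}_k(x)$ are unbiased for the arguments of $(\Phi F^r)_k(x)$. Their standard deviations are at most $2\varepsilon^{-1}(hn)^{-1/2}\le C\varepsilon^2$. Thus $|F^{r+1}-\Phi F^r|\le C\varepsilon^2$ pointwise. For $\varepsilon$ so small that $CJ^{-1/2}\le1/2$,

$$\|F^{r_*}-F^*\|\le(CJ^{-1/2})^{r_*}\varepsilon^{-1}+C\varepsilon^2\le C\varepsilon^2 .$$

The final average has standard deviation at most $2\varepsilon^3$. Each new table entry is therefore within $C\varepsilon^2$ of $\mathcal Tg(x)$ in conditional $L_2$-norm.

By (14), $|\mathcal Tg(x)-\mathcal Tg'(x)|^2\le(1+C/J)\,\mathbb E|(g-g')(\tilde X_{k_1})|^2$. Let $\epsilon_i$ be the largest $L_2$ error of an entry of the table at time $i/J$, relative to the exact recursion. Then $\epsilon_J=0$ and $\epsilon_i\le(1+C/J)\epsilon_{i+1}+C\varepsilon^2$. So $\epsilon_0\le CJ\varepsilon^2\le C\varepsilon$. With (16), this proves the error bound.

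One table entry uses at most $(2nN)^{r_*+1}\le C\varepsilon^{-60\sqrt d-20}$ calls. The number of entries is at most

$$J|\Gamma|\le CJ(R/\delta)^d\le C\varepsilon^{-d-\sqrt d/2-2}.$$

The total is at most $C\varepsilon^{-d-83\sqrt d}$. The bound on $M_d$ follows from Chebyshev's inequality, after dividing $\varepsilon$ by a constant. □

## 6. Conclusion

For Lipschitz jump-diffusions seen only through independent simulations, and under Assumption 3, computing the single number $Y_0$ with a driver (2) has a worst-case complexity exponent of order $d$. In this setting no nested or adaptive scheme avoids the linear growth found for empirical regressions.

We have not identified the leading coefficient, which lies between $1/2$ and $1$. The factor $1/2$ appears because our argument stops at the first collision between two cells. The construction also uses a degenerate diffusion part, a kink in the driver and a number of small jumps that grows with $1/\varepsilon$. It does not settle the cases of uniformly elliptic models, smooth drivers or finite Lévy measures.
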